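# Kernel Block RIP on Random Supports for Every Matrix, using Small Groups and a Low-Rank Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The *kernel block restricted isometry property (KB-RIP)* of Garg and Khandekar describes matrices whose ill conditioning is confined to blocks of columns. We prove that on a random support every matrix is of this kind, provided that it may be preconditioned and its blocks merged into small groups.

Let $\Phi$ be any matrix with blocks of rank at most $d$, and select blocks independently, $s\ge2$ of them on average. There is a contraction $A$, fixed before the selection, that differs from the identity by a matrix of rank $O(\delta^{-2}sd^2\log^3 s)$ and has the following property. With probability at least $1-1/s$, the selected blocks split into groups of $O(\log s)$ blocks on which $A\Phi$ has kernel isometry constant at most $\delta$. The groups depend on the selection. No coherence, norm or condition number assumption is made, and the bounds do not depend on the size of $\Phi$. We also prove a trade-off between rank and group size, with nearly matching lower bounds. As an application, an overlapping group lasso has a slow-rate prediction guarantee on random supports for every design.

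## 1 Introduction

Let $\Phi\in\Re^{m\times n}$ have its columns divided into $k$ blocks $\Phi_1,\dots,\Phi_k$, and suppose that we observe $y=\Phi x+e$, where only about $s$ blocks of $x$ are non-zero. Most guarantees for this model require the active columns to be well conditioned. Designs with correlated features usually violate this requirement.

Garg and Khandekar [9] observed that one kind of ill conditioning is harmless. If the group lasso uses the kernels $\Phi_i^\top\Phi_i$, near-dependencies inside a block have no effect, and only the angles between the column spaces of different blocks matter. Their KB-RIP asks that any few of these spaces be nearly orthogonal. It remains a hypothesis: the matrix must have this structure, and someone must supply the blocks.

We ask how special that structure is. A general matrix can have exponentially many sparse near-dependencies, of all lengths and at all scales, with arbitrary overlaps. Nevertheless, we show that on a random support there are only two kinds of ill conditioning. The first is common to all supports, and a single low-rank correction removes it. The second is confined to groups of logarithmically many blocks, where the kernels of [9] remove it. What remains is a near-isometry.

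For example, suppose that any $m$ columns of an $m\times n$ matrix are linearly independent, where $n\ge m$. After one invertible change of coordinates, a random set of about $m/\log^3m$ columns splits, with high probability, into nearly orthogonal groups of $O(\log m)$ columns. Thus a purely algebraic hypothesis yields a metric conclusion.

Earlier near-isometry theorems for random supports assume small coherence and small spectral norm [18, 2]. For arbitrary matrices, the closest result that we know is a one-sided bound of Chandrasekaran, Meka and Stavropoulos [6]. It sets aside about $s^2$ columns, and they prove that their notion of preconditioner requires this many. Groups bring the quadratic cost down to a nearly linear one.

Section 2 gives the definitions and discusses earlier work. Section 3 states the upper bounds and the application, Section 4 states the lower bounds, and Section 5 concludes. The main proofs are in the supplementary material, which follows the references.

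## 2 Preliminaries and Related Work

For $B\subseteq[k]$, let $\Phi_B$ consist of the blocks in $B$, and let $W_B$ be its column space. We assume throughout that $\dim W_i\le d$ for every $i$. The orthogonal projection onto a subspace $V$ is $P_V$. The Euclidean and operator norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 Kernel block RIP

**Definition 2.1 (Kernel isometry constant)** *Let $\Psi$ be a matrix with $k$ blocks, and let $\mathcal G$ be a partition of a set $S\subseteq[k]$ into groups. The constant $\delta(\Psi,\mathcal G)$ is the least $\delta\ge0$ such that, for all $x$,*

$$(1-\delta)\sum_{B\in\mathcal G}\|\Psi_Bx_B\|^2\le\|\Psi_Sx_S\|^2\le(1+\delta)\sum_{B\in\mathcal G}\|\Psi_Bx_B\|^2 .$$

This is the KB-RIP constant [9] of $\Psi_S$, with the groups in the role of blocks. It equals the block RIP constant of Eldar and Mishali [7] after each group has been orthonormalized. A single group always gives $\delta=0$, so the size of the groups is what matters.

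### 2.2 Random supports

**Definition 2.2 (Random support)** *A random support with rates $p_1,\dots,p_k$ contains each $i\in[k]$ independently with probability $p_i$.*

Building on Bourgain and Tzafriri [4], Tropp [18] showed that $s$ random columns of a matrix with unit columns are nearly orthonormal under two conditions. The coherence must be at most $c/\log n$, and $s$ must be at most $cn/(\|\Phi\|^2\log n)$. Bajwa, Duarte and Calderbank [2] proved a version for blocks.

Each condition excludes a real obstruction. If the columns form about $s$ classes of near-duplicates, a random support contains several members of one class. If all columns lie near a subspace of dimension $s/2$, the selected columns have near-dependencies that need not be short. The obstructions can also be nested. The differences of near-duplicates may themselves be near-duplicates, or may lie near a small subspace, and so on at ever finer scales.

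### 2.3 Preconditioning

Forster's transform [8] spreads a set of directions evenly. Its analogue for subspaces is the geometric position of Brascamp–Lieb data [3]. We use the same log-determinant principle, but apply it to *the span of a whole random support*. This treats all the nested scales at once.

Kelner, Koehler, Meka and Rohatgi [12, 13] adapt the lasso to covariances that are assumed to have few outlying eigenvalues or few latent variables. The result of [6] needs no such assumption. For $d=1$, it constructs in polynomial time a change of basis and a set of $O(s^2(\log\log\kappa)^2/\eta)$ exceptional columns. Here $\kappa$ is a sparse condition number and $\eta$ is the failure probability. Outside that set, every normalized signal on a random support has bounded coefficients. The same paper shows that $\Omega(s^2/\eta)$ exceptional columns can be necessary.

### 2.4 Grouping by canonical correlation

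Fix a matrix $A$ and a threshold $\tau\in(0,1)$, and write $\Pi_B=P_{AW_B}$. Call two sets $B,B'$ *linked* if $\|\Pi_B\Pi_{B'}\|>\tau$. Supersets of linked sets are linked. The following procedure, and the uniqueness of its output, are due to Bühlmann, Rütimann, van de Geer and Zhang [5].

**Algorithm 1** *Grouping a support $S$*

> Start with the partition of $S$ into singletons.
> **while** two different groups are linked **do** merge them.
> Output the resulting partition $\mathcal G(S)$.

Define *clusters* recursively. A singleton is a cluster, and so is the union of two disjoint linked clusters. This notion does not refer to $S$.

**Lemma 2.1**

*(a) $\mathcal G(S)$ is the only partition of $S$ into pairwise unlinked clusters.*

*(b) The union of two intersecting clusters is a cluster.*

*(c) For an integer $\ell\ge1$, every cluster of size greater than $\ell$ contains a cluster whose size lies in $(\ell,2\ell]$.*

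*Proof.* Take any partition of $S$ into pairwise unlinked sets. By induction on its size, each cluster contained in $S$ lies inside one part. Hence two partitions into pairwise unlinked clusters refine each other, which gives (a). Intersecting clusters $B,B'$ lie in the same part of $\mathcal G(B\cup B')$, which gives (b). For (c), pass to the larger of the two constituent clusters as long as the size exceeds $2\ell$. ∎

## 3 Our Results

### 3.1 Kernel block RIP on a random support

**Theorem 3.1 (Main theorem)** *There is an absolute constant $C$ with the following property. Let $s,d\ge1$, $K\ge2$ and $\delta,\eta\in(0,1/2]$, and put*

$$\ell=\left\lceil\frac{\log(s/\eta)}{\log K}\right\rceil,\qquad r=C\,\delta^{-2}K\ell\,sd^2\log^2(s/\eta).\tag{1}$$

*Let $\Phi$ be any matrix with blocks of rank at most $d$, and let $S$ be a random support whose rates satisfy $\sum_ip_i\le s$. Then there are a threshold $\tau$ and a symmetric matrix $A$, neither depending on the outcome of $S$, such that*

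$$0\preceq A\preceq I,\qquad \operatorname{rank}(I-A)\le r,$$

*and, with probability at least $1-\eta$, the output of Algorithm 1 satisfies*

$$|B|\le\ell\ \text{ for all }B\in\mathcal G(S)\qquad\text{and}\qquad\delta(A\Phi,\mathcal G(S))\le\delta .$$

The choice $K=2$, $\eta=1/s$ gives the statement in the abstract. For fixed $\delta$, $\eta$ and $\gamma>0$, the choice $K=s^\gamma$ gives groups of bounded size and rank $s^{1+\gamma+o(1)}d^2$. Only the support is random, and the conclusion holds simultaneously for all coefficient vectors on it.

The theorem can be read in the original geometry. The matrix $L=(I-A^2)^{1/2}$ has rank at most $r$. On the stated event, for every $x$ supported on $S$, the quantity $\|\Phi x\|^2$ is within a factor $1\pm\delta$ of

$$\|L\Phi x\|^2+\sum_{B\in\mathcal G(S)}\|A\Phi_Bx_B\|^2 .$$

So every covariance matrix behaves, on a random set of variables, like a factor model whose residuals are correlated only within small groups. The error is relative, which means that arbitrarily small eigenvalues are captured. The content of the statement is that the same $r$ factors serve almost every support, however large $m$ and $k$ are.

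### 3.2 Matrices in general position

In general $A$ may be singular. A mild independence hypothesis prevents this.

**Theorem 3.2** *In Theorem 3.1, let $p_i=s/k$ for all $i$. Suppose that for some integer $t$ with $10r/d\le t\le k$, any $t$ of the subspaces $W_i$ are linearly independent. Then $A$ can be taken invertible.*

The systems $y=\Phi x$ and $Ay=A\Phi x$ are then equivalent. Taking $d=1$, $t=m$, $K=2$ and $\eta=1/s$ gives the example in the introduction, for $2\le s\le c\delta^2m/\log^3m$.

When $S$ is known and $y=\Phi_Sx^*_S$, consider the update of [9] without thresholding:

$$x_B\leftarrow x_B+(A\Phi_B)^{+}A(y-\Phi_Sx_S)\qquad\text{for all }B\in\mathcal G(S).$$

In orthonormal coordinates for the groups, it multiplies the error by the identity minus their Gram matrix. On the event of Theorem 3.1, it therefore contracts $\big(\sum_B\|A\Phi_B(x_B-x^*_B)\|^2\big)^{1/2}$ by a factor $\delta$ per step, whatever the condition number of $\Phi_S$.

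### 3.3 Dependent supports

Independence can be replaced by an upper bound on inclusion probabilities. The next statement covers uniformly random $s$-subsets, and also any subset that an adversary chooses from one.

**Corollary 3.3** *There is an absolute constant $C'$ with the following property. Let $s\ge2$, $\eta\in(0,1/2]$ and $s'=C'\eta^{-1}s\log s$. Take $A$ and $\ell$ from Theorem 3.1, applied with $s'$, rates $\min\{1,s'/k\}$ and failure probability $1/4$. Let $S$ be any random set with $|S|\le s$ and $\Pr[B\subseteq S]\le(s/k)^{|B|}$ for all $B$. Then, with probability at least $1-\eta$, $S$ has a partition $\mathcal G$ into groups of size at most $\ell$ with $\delta(A\Phi,\mathcal G)\le\delta$.*

### 3.4 Application to group lasso

An estimator does not know $S$, so it must allow all groups of size at most $\ell$, as in the latent group lasso [16]. It does not need to compute $A$. Projecting out a random sample of blocks is enough.

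Take $\ell$ and $r$ from (1) with $\delta=1/2$. Draw a random support $T$, independent of $S$, with rates $\min\{1,\rho p_i\}$, where

$$\rho=\frac{11\,r\log(4r/\eta)}{sd}.$$

Thus $\mathbb E\,d|T|\le11r\log(4r/\eta)$. Put $P=I-P_{W_T}$ and solve

$$\min_{(u_B)}\ \frac12\Big\|P\Big(y-\sum_{|B|\le\ell}\Phi_Bu_B\Big)\Big\|^2+\lambda\sum_{|B|\le\ell}\|P\Phi_Bu_B\| .\tag{2}$$

This is the group lasso with the kernels of [9] for the blocks $P\Phi_B$. The prediction is $\hat y=P_{W_T}y+P\sum_B\Phi_B\hat u_B$.

**Theorem 3.4** *Let $\Phi$ and $S$ be as in Theorem 3.1. Let $e\sim N(0,\sigma^2I)$ be independent of $(S,T)$, and set*

$$\lambda=\sigma\Big(\sqrt{\ell d}+\sqrt{2\log\big((k+1)^\ell/\eta\big)}\Big).$$

*With probability at least $1-4\eta$, for every $x^*$ supported on $S$ and $y=\Phi x^*+e$,*

$$\|\hat y-\Phi x^*\|^2\le\sigma^2\big(2d|T|+4\log(1/\eta)\big)+8\lambda\sqrt{|S|}\,\|\Phi x^*\| .$$

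Suppose that $\sigma\le1$ and $\|\Phi x^*\|^2\le m$, and take $\eta$ to be a small constant. The mean squared error is then at most $\epsilon$, with probability $0.9$, once $m$ exceeds $Ksd^2/\epsilon+sd/\epsilon^2$ by a polylogarithmic factor. Program (2) has $k^{O(1/\gamma)}$ groups when $K=s^\gamma$ with $\gamma\in(0,1)$, and $k^{O(\log s)}$ groups when $K=2$. For comparison, the polynomial-time bound of [6] for $d=1$ is of order $s^4(\log\log\kappa)^2\epsilon^{-2}\log k$.

## 4 Lower Bounds

The next theorem applies to every preconditioner with a small kernel. In particular, it applies whenever $I-A$ has small rank.

**Theorem 4.1** *Let $s,d$ be positive integers. In each case below there is a matrix $\Phi$ with blocks of rank $d$ such that the stated conclusion holds for every fixed $A$, with probability at least $0.9$ over a random support $S$ with rates $s/k$.*

*(a) Let $K,b$ be positive integers with $(32Kb)^b\le Ks$. If $\dim\ker A\le Ksd^2$, then every partition $\mathcal G$ of $S$ with $\delta(A\Phi,\mathcal G)<1$ has a group of size at least $b$.*

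*(b) Let $u\le s/100$ be a positive integer dividing $s$. If $\dim\ker A\le sd^2/(8u)$, then every such partition has a group of size at least $u/8$.*

Part (b) shows that groups of polylogarithmic size require rank $sd^2$, up to logarithmic factors.

Part (a) determines the group size exactly in the polynomial range. Fix $\delta,\eta\in(0,1/2]$ and $\gamma\in(0,1)$ with $1/\gamma$ not an integer, and allow rank $s^{1+\gamma}d^2$. For large $s$, the smallest group size that suffices for all matrices is $\lceil1/\gamma\rceil$. For the upper bound, use Theorem 3.1 with $K=s^{\gamma'}$, where $\gamma'$ is slightly less than $\gamma$. For the lower bound, take $K=\lceil s^\gamma\rceil$ and $b=\lceil1/\gamma\rceil$.

## 5 Conclusions

KB-RIP was introduced for designs whose correlations follow a known block structure. On random supports, after a low-rank correction and a grouping that depends on the support, every design has such a structure. The rank we use is optimal up to logarithmic factors.

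Two algorithmic questions remain. We claim no running time for finding $A$, although Theorem 3.4 does not need it. We also do not prove exact recovery of an unknown support. The recovery theorems of [9] require one partition that works for all supports, so they do not apply directly.

## References

[1] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *Journal of Physics A*, 21, 1988.

[2] W. U. Bajwa, M. F. Duarte, and R. Calderbank. Conditioning of random block subdictionaries with applications to block-sparse recovery and regression. *IEEE Transactions on Information Theory*, 61, 2015.

[3] J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17, 2008.

[4] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 1987.

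[5] P. Bühlmann, P. Rütimann, S. van de Geer, and C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. *Journal of Statistical Planning and Inference*, 143, 2013.

[6] G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

[7] Y. C. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. *IEEE Transactions on Information Theory*, 55, 2009.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[9] R. Garg and R. Khandekar. Block-sparse solutions using kernel block RIP and its application to group lasso. In *AISTATS*, 2011.

[10] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

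[11] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[12] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. In *NeurIPS*, 2023.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

[14] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1960.

[15] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42, 2014.

[16] G. Obozinski, L. Jacob, and J.-P. Vert. Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413, 2011.

[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

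[18] J. A. Tropp. Norms of random submatrices and sparse approximation. *Comptes Rendus Mathématique*, 346, 2008.

## Supplementary Material

### A Proof of Theorem 3.1

We first choose $A$ so that the span of a denser random support $Z$ favours no direction. This makes large clusters rare, and it forces the small clusters to favour no direction either. We then compare the groups of $S$ with an independent family of clusters, and bound the weak interactions in that family.

We use the matrix Rosenthal inequality [15, Corollary 7.4] in the following form. Let $q\ge4$ be even, let $\|\cdot\|_{2q}$ be the Schatten norm, and write $[\![Y]\!]=(\mathbb E\|Y\|_{2q}^{2q})^{1/2q}$. Let $G$ be a fixed matrix with column blocks $G_j$, and let $\xi_j$ be independent Bernoulli variables with means $z_j$. Put $\Xi=\operatorname{diag}(\xi_jI)$ and $\Lambda=\operatorname{diag}(\sqrt{z_j}I)$. Then, for an absolute constant $C_0\ge1$,

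$$[\![G\Xi]\!]\le\|G\Lambda\|_{2q}+C_0\sqrt q\,\Big(\sum_jz_j\|G_j\|_{2q}^{2q}\Big)^{1/2q}.\tag{3}$$

This is the cited inequality for the positive semidefinite summands $\xi_jG_jG_j^\top$.

Let $q$ be the least even integer with $q\ge\max\{4,\log_2(s/\eta)\}$, and set

$$\tau=\frac{\delta}{40C_0^2q},\qquad\alpha=\frac{\tau^2}{4\ell d},\qquad r_0=\frac{8Ksd}{\alpha}.$$

For a suitable $C$ in (1), we have $r_0\le r$. Let $Z$ be a random support with rates $\pi_i=\min\{1,8Kp_i\}$. Then $\mathbb E|Z|\le8Ks$ and $\mathbb E\dim W_Z\le\alpha r_0$.

#### A.1 The correction

**Lemma A.1** *There is a symmetric matrix $A$ with $0\preceq A\preceq I$ and $\operatorname{rank}(I-A)\le r_0$ such that*

$$\mathbb E\,P_{AW_Z}\preceq\alpha I.\tag{4}$$

*Proof.* For $\epsilon>0$, minimize

$$F(G)=\mathbb E\log\det(\epsilon I+\Phi_Z^\top G\Phi_Z)-\alpha\log\det G\qquad\text{over }0\prec G\preceq I.$$

The first term is continuous and bounded below. The second tends to $+\infty$ as $G$ approaches a singular matrix. Hence a minimizer $G$ exists. Put $f_\epsilon(t)=t/(t+\epsilon)$ and

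$$A_\epsilon=G^{1/2},\qquad R^\epsilon_Z=f_\epsilon(A_\epsilon\Phi_Z\Phi_Z^\top A_\epsilon),\qquad M_\epsilon=\mathbb E R^\epsilon_Z .$$

Then $0\preceq R_Z^\epsilon\preceq P_{A_\epsilon W_Z}$, and

$$\nabla F(G)=A_\epsilon^{-1}(M_\epsilon-\alpha I)A_\epsilon^{-1}.$$

Every negative semidefinite direction is feasible at $G$, so $\nabla F(G)\preceq0$. The direction $I-G\succeq0$ is also feasible, so $\operatorname{tr}(\nabla F(G)(I-G))\ge0$. Together these force $\nabla F(G)(I-G)=0$. The matrices $A_\epsilon^{-1}(I-G)$ and $I-A_\epsilon$ have the same range, and therefore

$$M_\epsilon\preceq\alpha I,\qquad(M_\epsilon-\alpha I)(I-A_\epsilon)=0.\tag{5}$$

It follows that $\alpha\operatorname{rank}(I-A_\epsilon)\le\operatorname{tr}M_\epsilon\le\alpha r_0$.

There are finitely many values of $Z$. Choose a sequence $\epsilon\to0$ along which $A_\epsilon\to A$ and $R_Z^\epsilon\to R_Z$ for all of them. The bounds on $A_\epsilon$ and on the rank pass to the limit.

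For fixed $\epsilon'>\epsilon$, we have $R_Z^\epsilon\succeq f_{\epsilon'}(A_\epsilon\Phi_Z\Phi_Z^\top A_\epsilon)$. Let $\epsilon\to0$ and then $\epsilon'\to0$. We obtain

$$R_Z\succeq P_{AW_Z},\qquad\operatorname{tr}R_Z\le\dim W_Z.\tag{6}$$

Since $\mathbb ER_Z\preceq\alpha I$, this proves (4). ∎

Fix this $A$. A block with $p_i=0$ is never selected. A block with $AW_i=\{0\}$ stays a singleton in Algorithm 1 and contributes nothing to Definition 2.1. For the rest of Section A we discard both kinds of block.

For each remaining block, $\pi_i\Pi_i\preceq\mathbb E\Pi_Z\preceq\alpha I$, so $\pi_i\le\alpha<1$. Hence $\pi_i=8Kp_i$ and $p_i\le1/2$. Any two intersecting sets are now linked. We write $\pi^B=\prod_{i\in B}\pi_i$, and define $p^B$ in the same way.

#### A.2 Large groups are rare

**Lemma A.2** *Every cluster $B$ with $|B|\le2\ell$ satisfies $\Pr[B\in\mathcal G(Z)]\ge\pi^B/2$.*

*Proof.* Suppose that $B\subseteq Z$ and that $B$ is not linked to $Z\setminus B$. Then $\{B\}\cup\mathcal G(Z\setminus B)$ is a partition of $Z$ into pairwise unlinked clusters. By Lemma 2.1(a), $B\in\mathcal G(Z)$.

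The two conditions are independent, and the first has probability $\pi^B$. By (4),

$$\mathbb E\|\Pi_B\Pi_{Z\setminus B}\|^2\le\operatorname{tr}(\Pi_B\,\mathbb E\Pi_Z)\le2\ell d\alpha=\tau^2/2 .$$

Markov's inequality shows that the second condition has probability at least $1/2$. ∎

In the following sums, $B$ ranges over clusters. For every non-empty set $B_0$, the lemma gives

$$\sum_{|B|\le2\ell}\pi^B\le2\,\mathbb E|Z|\le16Ks,\qquad\sum_{B\supseteq B_0,\ |B|\le2\ell}\pi^B\le2\pi^{B_0}.\tag{7}$$

The first bound holds because $Z$ has at most $|Z|$ groups. For the second, the events $\{B\in\mathcal G(Z)\}$ with $B\supseteq B_0$ are disjoint, and each implies $B_0\subseteq Z$.

By Lemma 2.1(c), (7) and the inequality $K^\ell\ge s/\eta$,

$$\Pr[\mathcal G(S)\text{ has a group of size}>\ell]\le\sum_{\ell<|B|\le2\ell}p^B\le\frac{16Ks}{(8K)^{\ell+1}}\le\frac\eta4.\tag{8}$$

#### A.3 Small clusters favour no direction

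Let $\mathcal C$ be the family of all clusters of size at most $\ell$. For $B\in\mathcal C$, put

$$z_B=2^{|B|}p^B=(4K)^{-|B|}\pi^B\in(0,1].$$

**Lemma A.3** *We have $\sum_{B\in\mathcal C}z_B\le4s$ and $\sum_{B\in\mathcal C}z_B\Pi_B\preceq2\alpha I$.*

*Proof.* The first bound follows from (7).

For the second, fix $b\le\ell$, and let $B,B'$ range over clusters of size exactly $b$. Put $X=\sum_{B\subseteq Z}\Pi_B$. Let $\mu$ be the largest eigenvalue of $\mathbb EX=\sum_B\pi^B\Pi_B$, with unit eigenvector $v$. Disjoint sets are contained in $Z$ independently, so

$$\mathbb E\|Xv\|^2=\mu^2+\sum_{B\cap B'\ne\emptyset}\big(\pi^{B\cup B'}-\pi^B\pi^{B'}\big)\langle\Pi_Bv,\Pi_{B'}v\rangle .$$

Each coefficient lies in $[0,\pi^{B\cup B'}]$. Each inner product is at most $\frac12(\|\Pi_Bv\|^2+\|\Pi_{B'}v\|^2)$. By symmetry,

$$\mathbb E\|Xv\|^2\le\mu^2+\sum_B\|\Pi_Bv\|^2\sum_{B':\,B'\cap B\ne\emptyset}\pi^{B\cup B'} .$$

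By Lemma 2.1(b), each union $B\cup B'$ is a cluster of size at most $2\ell$. For a given $B$, it arises from at most $2^b$ sets $B'$. Hence (7) bounds the inner sum by $2^{b+1}\pi^B$, and

$$\mathbb E\|Xv\|^2\le\mu^2+2^{b+1}\mu .$$

The vector $Xv$ lies in $AW_Z$. The Cauchy–Schwarz inequality and (4) now give

$$\mu^2=\big(\mathbb E\langle\Pi_Zv,Xv\rangle\big)^2\le\alpha\,(\mu^2+2^{b+1}\mu).$$

Since $\alpha\le1/2$, we get $\mu\le2^{b+2}\alpha$. Finally, $\sum_{b\ge1}(4K)^{-b}2^{b+2}\alpha\le2\alpha$ because $K\ge2$. ∎

#### A.4 Comparison with independent clusters

Let $\mathcal R$ contain each $B\in\mathcal C$ independently with probability $z_B$. The next lemma identifies the law of $\mathcal G(S)$ as a hard-core polymer model, and applies the usual domination argument for such models.

**Lemma A.4** *There is a coupling in which $\mathcal G(S)\cap\mathcal C\subseteq\mathcal R$.*

*Proof.* Pairwise unlinked clusters are disjoint. By Lemma 2.1(a), the map $S\mapsto\mathcal G(S)$ is therefore a bijection onto the families of pairwise unlinked clusters. Such a family $\mathcal F$ has probability proportional to

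$$\prod_{B\in\mathcal F}w_B,\qquad\text{where }w_B=\prod_{i\in B}\frac{p_i}{1-p_i}.$$

Condition on the presence or absence in $\mathcal G(S)$ of every cluster other than a given $B\in\mathcal C$. Then $B$ is present with probability either $0$ or $w_B/(1+w_B)$, which is at most $z_B$. By averaging, the same bound holds when we condition on only some of the other clusters. Revealing the members of $\mathcal C$ one at a time gives the coupling. ∎

#### A.5 The weak interactions

This step follows the decoupling method of [4, 18]. Let $Q_B$ be a matrix whose columns form an orthonormal basis of $AW_B$. Define a symmetric block matrix $H$, indexed by $\mathcal C$, by

$$H_{BB'}=\begin{cases}Q_B^\top Q_{B'}&\text{if }B\text{ and }B'\text{ are not linked},\\0&\text{otherwise.}\end{cases}$$

Its diagonal blocks vanish, and all its blocks have norm at most $\tau$. For $\mathcal F\subseteq\mathcal C$, let $H_{\mathcal F}$ be the principal submatrix indexed by $\mathcal F$.

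**Lemma A.5** *We have $\Pr[\|H_{\mathcal R}\|>\delta]\le\eta/4$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\sqrt{z_B}I)$, and let $H_{\cdot B'}$ denote a block column of $H$. By Lemma A.3, every $B'\in\mathcal C$ satisfies

$$\sum_Bz_B\|Q_B^\top Q_{B'}\|_F^2=\operatorname{tr}\Big(\Pi_{B'}\sum_Bz_B\Pi_B\Big)\le2\alpha\ell d\le\tau^2.\tag{9}$$

We use the inequalities $\|Y\|_{2q}\le\|Y\|_F$ and $\|Y\|_{2q}^{2q}\le\|Y\|^{2q-2}\|Y\|_F^2$. With (9), they give

$$\|\Lambda H_{\cdot B'}\|_{2q}\le\tau,\qquad\sum_Bz_B\|H_{BB'}\|_{2q}^{2q}\le\tau^{2q}.\tag{10}$$

Next we bound $\Lambda H\Lambda$. The full matrix $(\sqrt{z_Bz_{B'}}\,Q_B^\top Q_{B'})$ has norm $\|\sum_Bz_B\Pi_B\|\le2\alpha\le\tau$. By the Schur test with weights $\sqrt{z_B}$, its restriction to linked pairs has norm at most

$$\max_{B'}\sum_{B\text{ linked to }B'}z_B\|Q_B^\top Q_{B'}\|\le\frac1\tau\max_{B'}\sum_Bz_B\|Q_B^\top Q_{B'}\|_F^2\le\tau .$$

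Thus $\|\Lambda H\Lambda\|\le2\tau$. Also $\|\Lambda H\Lambda\|_F^2\le4s\tau^2$, by (9) and Lemma A.3. Writing $\theta=(4s)^{1/2q}$, we obtain

$$\|\Lambda H\Lambda\|_{2q}\le2\tau\theta.\tag{11}$$

Let $\Xi$ be the block diagonal projection that selects $\mathcal R$, let $\Xi'$ be an independent copy, and put $c=C_0\sqrt q$. Apply (3) to the transposes of $H_{\cdot B'}$ and $H\Lambda$. By (10) and (11),

$$[\![\Xi H_{\cdot B'}]\!]\le(1+c)\tau,\qquad[\![\Xi H\Lambda]\!]\le(2+c)\tau\theta .$$

Now apply (3) to $\Xi H$ conditionally on $\Xi$, and then use Minkowski's inequality:

$$[\![\Xi H\Xi']\!]\le[\![\Xi H\Lambda]\!]+c\Big(\sum_{B'}z_{B'}[\![\Xi H_{\cdot B'}]\!]^{2q}\Big)^{1/2q}\le5c^2\tau\theta .$$

To replace $\Xi'$ by $\Xi$, let $J$ be the projection that selects a uniformly random subfamily of $\mathcal C$. The diagonal blocks of $H$ vanish, so

$$\Xi H\Xi=4\,\mathbb E_J\big[J\,\Xi H\Xi\,(I-J)\big].$$

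For fixed $J$, the matrix in brackets has the same law as $J\,\Xi H\Xi'(I-J)$. Hence

$$[\![\Xi H\Xi]\!]\le20c^2\tau\theta=\delta\theta/2 .$$

Markov's inequality gives $\Pr[\|H_{\mathcal R}\|>\delta]\le4s\,2^{-2q}\le\eta/4$. ∎

*Proof of Theorem 3.1.* By (8) and Lemmas A.4 and A.5, with probability at least $1-\eta$ we have

$$\mathcal G(S)\subseteq\mathcal R\subseteq\mathcal C\qquad\text{and}\qquad\|H_{\mathcal R}\|\le\delta .$$

Distinct groups are not linked. So the Gram matrix of the bases $Q_B$, $B\in\mathcal G(S)$, is exactly $I+H_{\mathcal G(S)}$. Its eigenvalues lie in $[1-\delta,1+\delta]$, which is the inequality of Definition 2.1. ∎

The passage to clusters of intermediate size in (8) is the device of Aizenman and Lebowitz [1] from bootstrap percolation.

### B Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Let $A$ come from Lemma A.1, and put $V=\ker A$. We bound $\mathbb E\dim(W_Z\cap V)$ from both sides.

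Passing to the limit in (5) shows that $\mathbb ER_Z$ acts on $V$ as multiplication by $\alpha$. By (6), the matrix $R_Z-P_{AW_Z}$ is positive semidefinite. Its trace is at most $\dim W_Z-\dim AW_Z=\dim(W_Z\cap V)$. Since $A$ is symmetric, $AW_Z\perp V$. Therefore

$$\alpha\dim V=\mathbb E\operatorname{tr}\big(P_V(R_Z-P_{AW_Z})\big)\le\mathbb E\dim(W_Z\cap V).\tag{12}$$

Put $N=\lceil4/\alpha\rceil\le5/\alpha$ and $\nu=8KsN$. Then $N\le\nu\le5r_0/d\le t/2\le k/2$. We can thus assign each block independently to at most one of the sets $Z_1,\dots,Z_N$, in such a way that each $Z_j$ has the law of $Z$.

The union of these sets has mean size $\nu$. By Chebyshev's inequality, its size exceeds $t$ with probability at most $1/\nu\le1/N$. Otherwise the spaces $W_{Z_j}$ are linearly independent, and $\sum_j\dim(W_{Z_j}\cap V)\le\dim V$. In all cases this sum is at most $N\dim V$. Hence

$$\mathbb E\dim(W_Z\cap V)\le\frac2N\dim V\le\frac\alpha2\dim V .$$

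Together with (12), this gives $V=\{0\}$. ∎

*Proof of Corollary 3.3.* We use the spread lemma [11, 10]. Suppose that a random set of size at most $s$ contains each fixed $B$ with probability at most $\beta^{|B|}$. Then a random support with rates $\min\{1,C'\beta\log s\}$ contains one of the possible values of that set with probability at least $1/2$.

Call a set *bad* if it has no partition of the required kind. Supersets of bad sets are bad, because a suitable partition can be restricted to any subset. Suppose that $S$ is bad with probability greater than $\eta$. Conditioned on being bad, it satisfies the hypothesis of the spread lemma with $\beta=s/(\eta k)$. A random support with rates $\min\{1,s'/k\}$ is then bad with probability at least $1/2$. This contradicts the choice of $A$. ∎

### C Proof of Theorem 3.4

**Lemma C.1** *With probability at least $1-\eta$ over $T$, we have $\|Pw\|\le\sqrt2\,\|Aw\|$ for all $w\in\Re^m$.*

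*Proof.* It suffices to prove the statement for each $A_\epsilon$ of Lemma A.1. Indeed, $T$ takes finitely many values, so the set of successful values is constant along a subsequence, and the inequality passes to the limit.

Let $E$ be the projection onto the range of $I-A_\epsilon$. If $E=0$, there is nothing to prove. Otherwise (5) gives $\|M_\epsilon\|=\alpha$ and $M_\epsilon\succeq\alpha E$.

Put $N=\lceil10\alpha^{-1}\log(4r_0/\eta)\rceil$. Since $8KN\le\rho$, we may couple $T$ so that it contains $N$ independent copies $Z_1,\dots,Z_N$ of $Z$.

We use the intrinsic Bernstein inequality [17, Theorem 7.7.1]. Let $X_j$ be independent centred symmetric matrices with $X_j\preceq I$ and $\sum_j\mathbb EX_j^2\preceq\Sigma$. For $h\ge\|\Sigma\|^{1/2}+1/3$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge h\Big]\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{h^2/2}{\|\Sigma\|+h/3}\Big).$$

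Take $X_j=M_\epsilon-R^\epsilon_{Z_j}$, $\Sigma=NM_\epsilon$ and $h=N\alpha/2$. Except with probability $4r_0e^{-3N\alpha/28}\le\eta$,

$$\alpha E\preceq M_\epsilon\preceq\frac1N\sum_jR^\epsilon_{Z_j}+\frac\alpha2I.\tag{13}$$

Assume (13). Let $u\perp W_T$ be a unit vector, and put $v=A_\epsilon^{-1}u$. Then $v\perp A_\epsilon W_T$, so $R^\epsilon_{Z_j}v=0$ for all $j$. By (13), $\|Ev\|^2\le\|v\|^2/2$. Since $(I-E)A_\epsilon=I-E$,

$$1=\|A_\epsilon v\|\ge\|(I-E)v\|\ge\|v\|/\sqrt2 .$$

Thus $\langle u,w\rangle=\langle v,A_\epsilon w\rangle\le\sqrt2\,\|A_\epsilon w\|$. Taking the supremum over $u$ proves the lemma. ∎

*Proof of Theorem 3.4.* For any fixed subspace $V$, Gaussian concentration gives

$$\Pr\big[\|P_Ve\|>\sigma(\sqrt{\dim V}+h)\big]\le e^{-h^2/2}.$$

There are at most $(k+1)^\ell$ sets of size at most $\ell$. So, except with probability $2\eta$, the projection of $e$ onto every $PW_B$ with $|B|\le\ell$ has norm at most $\lambda$, and

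$$\|P_{W_T}e\|^2\le\sigma^2\big(2d|T|+4\log(1/\eta)\big).$$

Assume these events, together with those of Theorem 3.1 and Lemma C.1.

Define $u^*_B=x^*_B$ for $B\in\mathcal G(S)$, and $u^*_B=0$ otherwise. Write $\Omega(u)=\sum_B\|P\Phi_Bu_B\|$. Lemma C.1, the Cauchy–Schwarz inequality and Theorem 3.1 give

$$\Omega(u^*)\le\sqrt{2|S|}\,\Big(\sum_{B\in\mathcal G(S)}\|A\Phi_Bx_B^*\|^2\Big)^{1/2}\le2\sqrt{|S|}\,\|A\Phi x^*\|\le2\sqrt{|S|}\,\|\Phi x^*\| .$$

Let $\Delta=P\sum_B\Phi_B(\hat u_B-u^*_B)$. Comparing the values of (2) at $\hat u$ and $u^*$ gives

$$\tfrac12\|\Delta\|^2\le\langle e,\Delta\rangle+\lambda\Omega(u^*)-\lambda\Omega(\hat u).$$

We also have $\langle e,\Delta\rangle\le\lambda\Omega(\hat u)+\lambda\Omega(u^*)$. Hence $\|\Delta\|^2\le4\lambda\Omega(u^*)$. Finally, $\hat y-\Phi x^*$ is the orthogonal sum of $P_{W_T}e$ and $\Delta$. ∎

### D Proof of Theorem 4.1

Take $N$ disjoint cliques, each on $d+1$ vertices, and let their edges index the rows. Thus $m=Nd(d+1)/2$. For each vertex, form the block whose columns are the coordinate vectors of its $d$ edges. Repeat every block the same number of times, so that $k\ge100s^2$.

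By Poisson approximation [14], at a cost of $s^2/k\le0.01$ in probability we may use the following model. Each clique independently receives a Poisson number of selected blocks, with mean $s/N$. The vertices of these blocks are independent and uniform.

Suppose that $\dim\ker A\le Nd^2/8\le m/4$. Call an edge *live* if $A$ does not annihilate its coordinate vector. At most $m/4$ edges are not live. Hence at least $N/2$ cliques have at least half of their edges live. Call these cliques *rich*.

In a rich clique, let $f(v)$ be the number of live edges at $v$, divided by $d+1$. For a uniform vertex $v$,

$$\mathbb Ef(v)\ge\frac{d}{2(d+1)}\ge\frac14 .$$

If two selected blocks share a live edge, they lie in the same group of every partition with $\delta(A\Phi,\mathcal G)<1$. Otherwise, give that edge the coefficient $1$ in one block and $-1$ in the other. The middle term of Definition 2.1 then vanishes, while the left term is positive.

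(a) Take $N=8Ks$. Consider the event that a given rich clique receives exactly $b$ blocks, and that the first shares a live edge with each of the others. By Jensen's inequality, its probability is

$$\frac{e^{-1/(8K)}}{(8K)^b\,b!}\,\mathbb Ef(v)^{b-1}\ge(32Kb)^{-b}\ge\frac1{Ks}.$$

There are at least $4Ks$ rich cliques. So the event occurs in one of them with probability at least $1-e^{-4}$.

(b) Take $N=s/u\ge100$. A clique receives at least $u$ blocks with probability at least $1/2$. In a rich clique, consider the fraction of the next $u-1$ blocks whose vertices are joined to that of the first block by a live edge. (For $u=1$ the first block alone suffices.) This fraction has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case a group of size at least $u/8$ is forced. Each rich clique therefore succeeds with probability at least $1/14$, and one of them succeeds with probability at least $1-e^{-N/28}$.

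In both cases, subtracting the approximation error $0.01$ leaves probability at least $0.9$. ∎
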